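\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\def\phi{\varphi}
\DeclareMathOperator{\U}{\mathsf{U}}
\DeclareMathOperator{\X}{\mathsf{X}}
\newcommand{\MC}[1]{\mathcal{#1}}
\newcommand{\MI}[1]{\mathit{#1}}
\newcommand{\CSLs}{\text{CSL}^{*}}
\newcommand{\PM}{\mathit{Pr}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\out}{\mathit{out}}
\newcommand{\END}{\mathit{end}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Dichotomy for $\CSLs$ Model Checking on Continuous-time Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy for $\CSLs$ Model Checking on CTMDPs}
\institute{}
\maketitle

\begin{abstract}
We study model checking for $\CSLs$, the logic with metric temporal path formulas that characterizes bisimilarity on continuous-time Markov decision processes (CTMDPs). We consider finite CTMDPs with rational data, the pointwise semantics, and measurable schedulers that see the whole timed history and choose on entering a state. Call a CTMDP \emph{tame} if, in its bisimulation quotient, any two transitions of a state that belong to end components have the same support, and \emph{wild} otherwise. This can be checked in polynomial time. We show that it governs the evaluation of a probabilistic operator whose state subformulas are already evaluated. On tame CTMDPs, maximal and minimal probabilities can be computed to any precision, with no time horizon, and almost-sure satisfaction under all schedulers is decidable. On every fixed wild CTMDP, the latter problem is $\Sigma^0_2$-complete, and no algorithm distinguishes maximal probability $0$ from maximal probability $1$. Exact model checking of the full logic remains undecidable on a tame CTMDP with three states.
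\end{abstract}

\section{Introduction}
Continuous-time Markov decision processes (CTMDPs) combine non-deterministic choice with exponentially distributed delays. Their usual specification language is the continuous stochastic logic CSL, which is preserved by bisimulation but does not characterize it~\cite{NK07}. Song, Zhang and Godskesen~\cite{SZG} closed this gap with the logic $\CSLs$, whose path formulas are those of metric temporal logic (MTL). They left the model checking of $\CSLs$ as future work.

In discrete time the corresponding problem is well understood: optimal probabilities of LTL formulas can be computed exactly on every finite Markov decision process (MDP)~\cite{CY95}. In continuous time the truth of a formula may depend on unboundedly many earlier time stamps, and a scheduler may use all of them. There is no finite product of model and formula to analyse.

In this paper we determine exactly on which CTMDPs the optimal probabilities of path formulas can be computed. We work with finite models with rational data, the pointwise semantics of~\cite{SZG}, and the general measurable schedulers of~\cite{NK07}. State subformulas are taken as already evaluated, as in each step of a bottom-up model checker. The answer depends on one feature of the bisimulation quotient, namely whether a scheduler can decide again and again \emph{which} successors of a state are possible. If it can, we call the model wild. Otherwise it is tame, and schedulers may still control rates and probabilities forever and decide when and how to leave an end component. Our contributions are as follows:
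\begin{enumerate}
\item For tame CTMDPs we give an algorithm that computes maximal and minimal probabilities of arbitrary path formulas to any precision, and we show that the operator $\MC{P}_{\ge1}$ is decidable;
\item For each wild CTMDP we show that it is $\Pi^0_2$-hard to tell formulas that some scheduler satisfies almost surely from formulas that have probability $0$ under all schedulers. Two states and the intervals $[0,1]$ and $[0,\infty)$ suffice;
\item We prove a matching upper bound, so that $\MC{P}_{\ge1}$ is $\Sigma^0_2$-complete on each wild CTMDP;
\item We show that the first result does not extend to exact model checking, because $\MC{P}_{<1}$ is undecidable on a tame CTMDP with three states.
\end{enumerate}
The main obstacle in the tame case is that a scheduler can wait for an arbitrarily long and unlikely history before it leaves an end component. Discarding unlikely histories therefore gives no upper bound. We compute the supremum over all histories by deforming time so that past events gather near a finite grid, which future events will probably miss.

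\paragraph{Related work.}
Time-bounded reachability in CTMDPs has optimal schedulers with finitely many switching points~\cite{RS11}, and its threshold problem is decidable under Schanuel's conjecture~\cite{MSS20}. For continuous-time Markov chains (CTMCs), Chen \emph{et al.}~\cite{CDKM11} approximate MTL probabilities over a bounded time horizon. Unbounded horizons have been treated for deterministic timed automata, on CTMCs~\cite{CHKM11} and, qualitatively, on stochastic real-time games~\cite{BKKKR10}. Such automata do not capture MTL.

Synthesis for MTL without singular intervals is undecidable in non-stochastic timed games~\cite{DGRR09,BEGHMS16}. From these proofs we take the idea of storing a configuration in one time unit and checking only the last step of a simulation. There the players choose their delays and an opponent requests the check. Here all delays are random and the model is not ours to design.

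Baier, Bertrand and Schnoebelen~\cite{BBS07} analyse probabilistic lossy channel systems through a finite attractor, and obtain undecidability from schedulers that take ever smaller risks. We use both ideas. Bertrand \emph{et al.}~\cite{BBBFV} give sufficient conditions for approximating reachability probabilities in countable MDPs. Our iteration from above and below follows interval iteration for finite MDPs~\cite{HM18}.

\paragraph*{Organization of the paper.}
Section~\ref{sec:pre} fixes the model and the logic, and Section~\ref{sec:dich} states the dichotomy. Sections~\ref{sec:tame} and~\ref{sec:wild} treat its two sides. Section~\ref{sec:rel} compares it with the situation for MDPs and CTMCs, and Section~\ref{sec:concl} lists open questions. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Continuous-time Markov Decision Processes}
\begin{definition}[CTMDP]
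A CTMDP $\MC{C}=(S,\rightarrow,\MI{AP},L)$ has a finite set $S$ of states, a labelling $L:S\to2^{\MI{AP}}$ by finitely many atomic propositions, and a finite set $\rightarrow$ of transitions $\alpha=(s,\lambda_\alpha,\mu_\alpha)$, at least one for each state $s$. The rate $\lambda_\alpha>0$ is rational, and $\mu_\alpha$ is a rational distribution on $S$.
\end{definition}
We write $\lambda_{\min}$ and $\Lambda$ for the least and the greatest rate. The \emph{support} of $\alpha$ is that of $\mu_\alpha$. A CTMC is a CTMDP with one transition per state.

An \emph{end component} is a non-empty set of states, with a non-empty set of transitions for each of them, such that these transitions stay in the set and make it strongly connected. Maximal end components (MECs) are disjoint and computable in polynomial time~\cite{BK08}. A transition is \emph{inner} if it belongs to an end component, and \emph{outer} otherwise.

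Collapsing each MEC to one state and deleting the inner transitions leaves an MDP without end components. Its maximal expected number of steps is therefore finite. This gives a function $\out:S\to[0,\infty)$ which is constant on each MEC and satisfies
\begin{equation}\label{eq:out}
\out(s)\ \ge\ 1+\sum_{s'}\mu_\alpha(s')\,\out(s')\qquad\text{for each outer transition $\alpha$ of $s$.}
\end{equation}

\subsection{Paths and Schedulers}
A \emph{path} $\omega=s_0,t_0,s_1,t_1,\ldots$ alternates states and positive sojourn times. A finite path ends in a state. Position $i$ has time $\tau_i=\sum_{j<i}t_j$. A path is \emph{generic} if $\tau_j-\tau_i$ is irrational whenever $i<j$. A \emph{neighbourhood} of a finite path consists of paths with the same states and nearby sojourn times.

A \emph{scheduler} $\pi$ measurably maps the states, sojourn times and transitions seen so far to a distribution over the transitions of the current state. Once $\alpha$ is drawn, the sojourn time is exponential with rate $\lambda_\alpha$, and the next state is drawn independently from $\mu_\alpha$. This defines a measure $\PM_{\pi,s}$ on infinite paths from $s$~\cite{NK07}. Given the past, each sojourn time has a density bounded by $\Lambda$. In particular almost all paths are generic.

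We shall use L\'evy's extension of the Borel--Cantelli lemma~\cite{Wil91} in the following form, which follows from the case $k=1$ by splitting the indices modulo $k$.
\begin{quote}
(BC) Let $(\mathfrak F_i)$ be a filtration, let $k\ge1$, and let $E_i\in\mathfrak F_{i+k}$. Almost surely, infinitely many $E_i$ occur iff $\sum_i\PM(E_i\mid\mathfrak F_i)=\infty$.
\end{quote}

\subsection{$\CSLs$ and Bisimulation}
The state and path formulas of $\CSLs$ are
\[
\phi::=a\mid\neg\phi\mid\phi\land\phi\mid\MC{P}_{\bowtie p}(\psi),\qquad
\psi::=\phi\mid\neg\psi\mid\psi\land\psi\mid\X^I\psi\mid\psi\U^I\psi.
\]
Here $a\in\MI{AP}$, ${\bowtie}\in\{<,\le,\ge,>\}$, $p\in[0,1]$ is rational, and $I\subseteq[0,\infty)$ is a non-empty closed interval, possibly unbounded, with rational end points. A state $s$ satisfies $\MC{P}_{\bowtie p}(\psi)$ if $\PM_{\pi,s}(\psi)\bowtie p$ for all schedulers $\pi$. At position $i$ of a path,
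\begin{itemize}
\item $\phi$ holds if $s_i\models\phi$;
\item $\X^I\psi$ holds if $t_i\in I$ and $\psi$ holds at $i+1$;
\item $\psi_1\U^I\psi_2$ holds if, for some $j\ge i$ with $\tau_j-\tau_i\in I$, $\psi_2$ holds at $j$ and $\psi_1$ holds at $i,\ldots,j-1$.
\end{itemize}
A path satisfies $\psi$ if $\psi$ holds at position $0$. We omit $I=[0,\infty)$, and a formula with no other interval is \emph{untimed}. As usual $\Diamond^I\psi=\top\U^I\psi$ and $\Box\psi=\neg\Diamond\neg\psi$. The same clauses apply to finite paths, where the positions mentioned must exist. Thus $\END=\neg\X\top$ identifies the last position.

The schedulers in~\cite{SZG} see only the current state and the total elapsed time. It is observed there that they are not optimal for $\CSLs$, and conjectured that total time history dependent (TTH) schedulers~\cite{NSK09} are optimal for formulas without $\X$. These also see the untimed history. The next example refutes this part of the conjecture and explains why we admit all schedulers.

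\begin{example}
Let $s_0$ move to $s_1$ and $s_1$ to $s_2$, and let $s_2$ choose between two absorbing states $s_3$ and $s_4$. All rates are $1$ and each state is labelled by its name. A scheduler that remembers $t_0$ satisfies $(\Diamond^{[0,1]}s_1)\leftrightarrow\Diamond s_3$ with probability $1$. A TTH scheduler in $s_2$ knows only $T=t_0+t_1$, given which $t_0$ is uniform on $[0,T]$. For $T>1$ it errs with probability at least $\min\{1/T,1-1/T\}$, so the supremum over TTH schedulers is below $1$.\qed
\end{example}

\begin{definition}[Strong Bisimulation~\cite{SZG}]
An equivalence on $S$ is a strong bisimulation if related states $s,r$ have the same label and, for each transition $(s,\lambda,\mu)$, some convex combination of the distributions of the transitions of $r$ with rate $\lambda$ agrees with $\mu$ on all equivalence classes. The largest strong bisimulation is denoted by $\sim$.
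\end{definition}
The \emph{quotient} $\MC{C}/{\sim}$ has the classes $[s]$ as states and the images of all transitions of $\MC{C}$ as transitions. It is computable in polynomial time, by reading rates as actions in~\cite{CS02}. The next lemma is essentially the characterization theorem of~\cite{SZG}. We prove it for our schedulers and for rational constants.

\begin{lemma}\label{lem:bisim}
\begin{enumerate}
\item When states are replaced by their classes, the measures $\PM_{\pi,s}$ of $\MC{C}$ become exactly the measures $\PM_{\pi',[s]}$ of $\MC{C}/{\sim}$.
\item The sets defined by state formulas are exactly the unions of $\sim$-classes.
\end{enumerate}
\end{lemma}
Fix a defining formula $\phi_C$ for each class $C$. A path formula is \emph{basic} if it is built from the $\phi_C$, regarded as atoms, by $\neg$, $\land$, $\X^I$ and $\U^I$. Every path formula can be rewritten as a basic one once its state subformulas are evaluated. If all states have different labels, basic formulas amount to MTL formulas over $\MI{AP}$.

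\section{Tame and Wild CTMDPs}\label{sec:dich}
We begin with two models that look almost alike.
\begin{example}\label{ex:two}
Let $\MC{C}_x$, for rational $0\le x<\frac12$, have two differently labelled states $u$ and $y$, and let all rates be $1$. State $y$ returns to $u$. State $u$ has two transitions, which go to $y$ with probability $1-x$ and $x$ respectively, and to $u$ otherwise. In $\MC{C}_0$ a scheduler can write a message into the path without errors, and can stop writing when the random delays do not suit it. For $x>0$ it can only make some messages more likely than others.\qed
\end{example}

\begin{definition}[Tame and Wild]
A \emph{switch} is a state that has two inner transitions with different supports. A CTMDP $\MC{C}$ is \emph{wild} if $\MC{C}/{\sim}$ has a switch, and \emph{tame} otherwise.
\end{definition}
So $\MC{C}_0$ is wild, and $\MC{C}_x$ is tame for $x>0$. The quotient matters: if $u$ and $y$ get the same label, then $\MC{C}_0$ still has a switch but becomes tame. Since quotients and MECs are computable in polynomial time, so is the classification. The following is our main result.

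\begin{theorem}[Dichotomy]\label{thm:main}
\begin{enumerate}
\item Given a tame CTMDP, a state $s$, a basic formula $\psi$ and a rational $\eps>0$, one can compute $\sup_\pi\PM_{\pi,s}(\psi)$ and $\inf_\pi\PM_{\pi,s}(\psi)$ within $\eps$, and decide whether $s\models\MC{P}_{\ge1}(\psi)$.
\item Every wild CTMDP has a state $u$ such that, for basic formulas $\psi$ with intervals $[0,1]$ and $[0,\infty)$, it is $\Pi^0_2$-hard to distinguish
\[
\exists\pi.\ \PM_{\pi,u}(\psi)=1\qquad\text{from}\qquad\forall\pi.\ \PM_{\pi,u}(\psi)=0 .
\]
The set of basic formulas $\psi$ with $u\models\MC{P}_{\ge1}(\psi)$ is $\Sigma^0_2$-complete.
\end{enumerate}
\end{theorem}
On a wild CTMDP, optimal probabilities thus cannot be approximated with any error below $\frac12$, even with an oracle for the halting problem.

By Lemma~\ref{lem:bisim} it suffices to prove the theorem for the quotient. From now on a \emph{formula} is therefore a path formula whose atoms are states.

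\section{Model Checking Tame CTMDPs}\label{sec:tame}
In this section we first cut paths into blocks that interact only through a finite automaton. We then show how to optimize over one block when its beginning may be chosen freely. These two steps apply to every CTMDP. The last step assumes that there is no switch.

\subsection{Blocks and Types}\label{sec:blocks}
Fix a formula $\psi$. On generic paths $\psi_1\U^{[0,0]}\psi_2$ is equivalent to $\psi_2$, and any other operator with a singular interval is false. So we assume that $\psi$ has no singular intervals. After a change of time unit, all finite end points are integers bounded by an integer $K\ge1$.

A \emph{pause} is a sojourn time greater than $K$. Given the past, each sojourn is a pause with probability at least $p_0=e^{-\Lambda K}$. Deleting the pauses therefore cuts almost every path into finite pause-free paths $B_0,B_1,\ldots$, its \emph{blocks}. A block \emph{uses} the transitions chosen at its positions, including the last position.

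\begin{lemma}\label{lem:types}
One can construct a finite set $\Delta$ of formulas, with non-singular intervals and integer end points, and a deterministic Muller automaton $(Q,q_0,\delta,\MC{F})$ over $2^\Delta$ with the following property. Let $\tp(B)=\{\chi\in\Delta\mid B\models\chi\}$. A path with infinitely many pauses satisfies $\psi$ iff the automaton accepts $\tp(B_0)\tp(B_1)\cdots$.
\end{lemma}
The \emph{type} $\tp(B)$ depends only on the states of $B$ and on how its time differences compare with integers. It is constant in a neighbourhood of any path in which no two positions are at integer distance. The next lemma tells us which types occur.

\begin{lemma}\label{lem:sat}
It is decidable whether a formula without singular intervals is satisfied by some generic finite path.
\end{lemma}

Let $Z=S\times Q$. Let $Z_n\in Z$ consist of the first state of $B_n$ and the state of the automaton after $n$ blocks. A set $Y\subseteq Z$ is \emph{accepting} if its projection to $Q$ is in $\MC{F}$. Let $V(z)$ be the supremum, over all schedulers, of the probability of acceptance when $Z_0=z$. We want to compute $V(s,q_0)$. For $g:Z\to[0,1]$ put
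\[
(\MC{B}g)(z)=\sup_\pi\mathbb E_{\pi,z}[g(Z_1)].
\]
Then $V=\MC{B}V$. Indeed, what a scheduler does after the first pause is again a scheduler, and conversely it may continue there with a nearly optimal scheduler for $Z_1$.

\subsection{Optimizing over Histories}
Suppose a block began with the automaton in state $q$, and its part so far is the pause-free path $h$. A \emph{continuation} $f$ is what happens from now on, up to the state $s'$ entered after the first pause. We write $hf$ for the completed block. For a transition $\alpha$ of the last state of $h$, define
\[
W_g(q,h,\alpha)=\sup_\pi\mathbb E_\pi\big[g\big(s',\delta(q,\tp(hf))\big)\big],
\]
where $\pi$ ranges over the schedulers that start in the last state of $h$ with $\alpha$. The following lemma is the core of the algorithm. It puts no bound on the length of $h$.

\begin{lemma}\label{lem:key}
Let $H$ be the set of generic pause-free finite paths that end in a given state $r$ and satisfy a given untimed formula. Suppose $H\neq\emptyset$. Given $q$, a transition $\alpha$ of $r$ and a rational $g:Z\to[0,1]$, the number $\sup_{h\in H}W_g(q,h,\alpha)$ can be computed to any precision.
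\end{lemma}
Taking for $H$ the single path $r$ shows that $\MC{B}g$ can be computed to any precision. Both $\MC{B}g$ and $W_g$ are monotone in $g$ and non-expansive in the maximum norm, so such computations can be iterated.

\subsection{Interval Iteration}\label{sec:iter}
Assume now that $\MC{C}$ has no switch. A finite path is \emph{inner} if each $s_{i+1}$ is in the support of an inner transition of $s_i$, and hence of all of them.

Define a graph $G$ on $Z$. It has an edge from $(s,q)$ to $(s',\delta(q,\tp(B)))$ whenever $B$ is a generic pause-free path from $s$ which, extended by a step to $s'$, is inner. Define $G^+$ in the same way, but allow steps in the support of any transition. Both graphs are computable by Lemma~\ref{lem:sat}. Almost surely every block follows an edge of $G^+$, and every block that uses only inner transitions follows an edge of $G$.

A vertex has an outgoing edge in $G$ iff its state is in a MEC, and edges of $G$ do not leave the MEC. A \emph{bottom component} is a strongly connected set of such vertices that no edge of $G$ leaves.

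\begin{lemma}\label{lem:force}
\begin{enumerate}
\item For each neighbourhood $O$ of an inner path from $s$ there is $\gamma_O>0$ such that, under every scheduler from $s$, with probability at least $\gamma_O$ the path begins with an element of $O$, or an outer transition is chosen at the end of a proper prefix of an element of $O$.
\item There is $\gamma>0$ such that, for each edge $z\to z'$ of $G$ and each scheduler from $z$, with probability at least $\gamma$ we have $Z_1=z'$ or $B_0$ uses an outer transition.
\item Under every scheduler, the set of vertices that $(Z_n)$ visits infinitely often is almost surely a bottom component.
\end{enumerate}
\end{lemma}

In a bottom component $D$ a scheduler can stay forever, or it can wait for a history of its choice and then take an outer transition. Let $\MI{acc}(D)$ be $1$ if $D$ is accepting and $0$ otherwise. Let $\MC{E}_Dg$ be the supremum of $W_g(q,h,\alpha)$ over all $(s,q)\in D$, all generic pause-free inner paths $h$ from $s$, and all outer transitions $\alpha$ of the last state of $h$, with $\sup\emptyset=0$. Put
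\[
(\MC{T}g)(z)=
\begin{cases}
\max\{\MI{acc}(D),\MC{E}_Dg\}&\text{if $z$ is in the bottom component $D$,}\\
(\MC{B}g)(z)&\text{if $z$ is in no bottom component.}
\end{cases}
\]
\begin{lemma}\label{lem:fix}
$V$ is the only fixed point of $\MC{T}$ in $[0,1]^Z$.
\end{lemma}
Iterating $\MC{T}$ from the constant functions $0$ and $1$ now encloses $V$ in shrinking intervals. This gives the first half of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:tame}
Given a CTMDP without a switch, a state $s$ and a formula $\psi$, one can compute $\sup_\pi\PM_{\pi,s}(\psi)$ and $\inf_\pi\PM_{\pi,s}(\psi)$ to any precision, and decide whether $s\models\MC{P}_{\ge1}(\psi)$.
\end{theorem}

\section{Model Checking Wild CTMDPs}\label{sec:wild}
Let $u$ be a switch. Choose inner transitions $\alpha,\beta$ of $u$ and a state $y$ with $\mu_\alpha(y)>0=\mu_\beta(y)$. We let the scheduler write a computation into each block, and the formula tests its last letter. A pause can end the block after any letter, so every wrong letter carries a fixed risk.

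\subsection{Records of Computations}
A \emph{rule} consists of a finite alphabet $\Sigma$ with three distinct letters $\#,\iota,b$, a set of \emph{final} letters not containing these three, and a map $F:\Sigma^3\to\Sigma$. For each \emph{width} $w\ge3$ it defines an infinite word $x^w$ by
\[
x^w_1\cdots x^w_{w+1}=\#\,\iota\,b^{w-2}\#,\qquad
x^w_k=F(x^w_{k-w-1},x^w_{k-w},x^w_{k-w+1})\quad(k>w+1).
\]
The width $w$ is \emph{good} if $x^w$ contains a final letter.

\begin{lemma}\label{lem:rule}
It is $\Pi^0_2$-hard whether a rule has infinitely many good widths, and undecidable whether it has any.
\end{lemma}

A \emph{record} is a sequence $(a_1,T_1)\cdots(a_n,T_n)$ of letters from $\Sigma\cup\{\bot\}$ with increasing time stamps. It \emph{passes} if it is empty or one of the following holds:
\begin{description}
\item[(P1)] $a_1\cdots a_n$ is a prefix of a word in $\#\,\iota\,b^+\#$, and $T_n-T_1\le1$;
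\item[(P2)] $\#$ occurs at least twice in $a_1\cdots a_{n-1}$, exactly one $j<n$ satisfies $T_{n-1}-T_j\le1<T_n-T_j$, and for this $j$ we have $j+2<n$ and $a_n=F(a_j,a_{j+1},a_{j+2})$, with all four letters in $\Sigma$.
\end{description}
Otherwise it \emph{fails}. It is \emph{valid} if all its prefixes pass. These conditions never ask for an exact delay.

\begin{lemma}\label{lem:record}
\begin{enumerate}
\item If a valid record of length $n$ contains a final letter, then its letters form a prefix of $x^w$ for a good width $w$, and exactly $w+1$ of its stamps are at least $T_n-1$.
\item Let $\rho=1/(w+\frac12)$. A record whose letters form a prefix of $x^w$ is valid if $|T_k-T_1-(k-1)\rho|<\rho/4$ for all $k$.
\end{enumerate}
\end{lemma}

\subsection{A Zero--One Gap}\label{sec:gap}
Fix a rule, number its letters $0,\ldots,|\Sigma|-1$, and define pauses and blocks with $K=1$. A \emph{mark} is a position $i$ with $s_i=u$, $s_{i+1}=y$ and $t_i\le1$.

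A block with marks $m_1<\cdots<m_{n+1}$ has a record of length $n$. Its stamp $T_k$ is $\tau_{m_k}$. Its letter $a_k$ is the one numbered by the count of visits to $u$ strictly between $m_k$ and $m_{k+1}$, or $\bot$ if that count is too large. A block without marks has the empty record. The \emph{current record} at position $i$ is obtained in the same way from the marks before $i$ in the block of $i$.

A block is \emph{successful} if its record contains a final letter. In that case let $a_k$ be the first one, and let $m=m_{k+1}$ be the mark that completes it. The successful block is \emph{unlucky} if its last position is $m+2$, $\tau_{m+2}-\tau_m\le1$, and
\begin{equation}\label{eq:unlucky}
\tau_{m_j}+1\notin[\tau_{m+1},\tau_{m+2})\qquad\text{for all }j\le k+1 .
\end{equation}
This is unlikely only if the marks are dense, that is, if the width is large. So a scheduler must use ever larger widths to avoid being unlucky infinitely often.

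\begin{lemma}\label{lem:formula}
From a rule one can construct a formula $\Psi$, with intervals $[0,1]$ and $[0,\infty)$ only, which on paths with infinitely many pauses says: infinitely many blocks are successful, and only finitely many blocks are unlucky or have a failing record.
\end{lemma}

\begin{theorem}\label{thm:wild}
If the rule has infinitely many good widths, then $\PM_{\pi,u}(\Psi)=1$ for some scheduler $\pi$. Otherwise $\PM_{\pi,u}(\Psi)=0$ for all schedulers $\pi$.
\end{theorem}

\subsection{The Upper Bound}
Blocks also bound the difficulty of the problem from above.
\begin{theorem}\label{thm:upper}
For arbitrary CTMDPs, states $s$ and formulas $\psi$, the question whether $\sup_\pi\PM_{\pi,s}(\psi)>0$ is in $\Pi^0_2$.
\end{theorem}
Note that $u\models\MC{P}_{\ge1}(\neg\psi)$ iff $\sup_\pi\PM_{\pi,u}(\psi)=0$. Hence Lemma~\ref{lem:rule} and Theorems~\ref{thm:wild} and~\ref{thm:upper} give the second half of Theorem~\ref{thm:main}.

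\section{Relation to MDPs and CTMCs}\label{sec:rel}

\subsection{Relation to MDPs}
For untimed formulas a CTMDP behaves like its underlying MDP, where optimal probabilities are computable with or without switches~\cite{CY95}. On the model $\MC{C}_0$ of Example~\ref{ex:two}, admitting the single interval $[0,1]$ takes us from exact computability to the zero--one gap.

Theorem~\ref{thm:tame} does not require the model to be a quotient, and its conclusion is false for wild models. We thus get a test that avoids computing $\sim$.
\begin{corollary}
Every CTMDP without a switch is tame.
\end{corollary}
This covers models in which a controller selects among positive rates for a fixed set of events, and optimal stopping problems over them. It also shows that an arbitrarily small perturbation makes any CTMDP tame: mix each distribution of a state with a small multiple of the others.

\subsection{Relation to CTMCs}
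Every CTMC is tame, so Theorem~\ref{thm:main} applies to the MTL probabilities studied in~\cite{CDKM11}, without a time horizon. A CTMC has only one scheduler, so $\MC{P}_{<1}$ is the negation of $\MC{P}_{\ge1}$ and is decidable for basic formulas as well. This fails as soon as a scheduler may stop the chain.

\begin{theorem}\label{thm:stop}
There is a tame CTMDP with three differently labelled states, one of them $u$, for which it is undecidable whether $u\models\MC{P}_{<1}(\psi)$ for a given basic formula $\psi$.
\end{theorem}

\section{Conclusion and Future Work}\label{sec:concl}
For the pointwise semantics and general schedulers that choose on entering a state, we have classified all finite rational CTMDPs. Optimal probabilities of basic formulas are computable if the bisimulation quotient has no switch, and admit no non-trivial approximation if it has one. The same condition separates decidability from $\Sigma^0_2$-completeness of almost-sure model checking.

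We have not tried to make the algorithm efficient, and the complexity of the tame case is open. It would also be useful to have similar classifications for the continuous semantics, for schedulers that may revise their choice during a sojourn, and for the restricted schedulers of~\cite{SZG,NSK09}.

\appendix

\section{Proofs of Section~\ref{sec:pre}}
\subsection{Proof of Lemma~\ref{lem:bisim}}
\begin{proof}
Given an equivalence on $S$, each transition determines a joint law of the sojourn time and the next class. Let $\MI{Conv}(s)$ be the convex hull of these laws over the transitions of $s$. It is a finite-dimensional polytope.

1. For $\sim$, the set $\MI{Conv}(s)$ depends only on $[s]$ and equals the corresponding set of the quotient. A measure on paths of classes starting in $[s]$ comes from a scheduler iff, after almost every finite path of classes, the conditional law of the next step lies in the polytope of the current class. This is necessary because the polytope is closed under averaging. It is sufficient because a scheduler can use the lexicographically least weights that produce the required law in the current state. The condition is the same for $\MC{C}$ and $\MC{C}/{\sim}$.

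2. By Clause~1 and induction, a state formula holds in $s$ iff it holds in $[s]$. So it defines a union of classes. Conversely, let $\equiv$ be $\CSLs$ equivalence. Since $S$ is finite, each $\equiv$-class $C$ is defined by a formula $\phi_C$. It remains to show that $\equiv$ is a strong bisimulation. Form $\MI{Conv}$ with respect to $\equiv$. Let $s\equiv r$, so that $L(s)=L(r)$, and let $\nu$ be the law of a transition $(s,\lambda,\mu)$.

Suppose $\nu\notin\MI{Conv}(r)$. By separation in $L^1$ there is a bounded measurable function $g$ of time and class with $\int g\,d\nu>\max_{\nu'\in\MI{Conv}(r)}\int g\,d\nu'$. All these laws have mass $1$, so we may assume $0\le g\le1$. Cut a long initial time interval into short pieces with rational end points. For each piece and each class, keep a subinterval with rational end points whose relative length is close to the mean of $g$ there. The finitely many densities involved are continuous. Hence the measures of the resulting set $\bigcup_jI_j\times C_j$ approximate the integrals of $g$ as well as we like. For a suitable rational $p$, the formula $\MC{P}_{\le p}(\bigvee_j\X^{I_j}\phi_{C_j})$ then holds in $r$ and not in $s$, a contradiction.

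So $\nu$ is a convex combination of laws of transitions of $r$. Exponential densities with different rates are linearly independent, so only transitions of rate $\lambda$ have positive weight. Taking the marginal on classes gives the required match.\qed
\end{proof}

\section{Proofs of Section~\ref{sec:tame}}
\subsection{Proof of Lemma~\ref{lem:types}}
\begin{proof}
We apply the usual tableau for LTL~\cite{VW94} to blocks. Let $\MI{cl}$ contain the subformulas of $\psi$ and the untimed version $\chi_1\U\chi_2$ of each subformula $\chi_1\U^I\chi_2$. For $\Gamma\subseteq\MI{cl}$ define a translation $\chi\mapsto\chi^\Gamma$ that fixes atoms, commutes with Boolean operators, and satisfies
\[
(\X^I\chi)^\Gamma=\X^I\chi^\Gamma\lor\END,\qquad
(\chi_1\U^I\chi_2)^\Gamma=(\chi_1^\Gamma\U^I\chi_2^\Gamma)\lor\Box\chi_1^\Gamma .
\]
On the left, the second disjunct is present only if $I$ is unbounded and $\chi\in\Gamma$. On the right, it is present only if $I$ is unbounded and $\chi_1\U\chi_2\in\Gamma$.

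A time difference across a pause lies in $I$ iff $I$ is unbounded. So if $\Gamma$ is the set of formulas of $\MI{cl}$ true at the start of $B_{n+1}$, then by induction $\chi$ holds at a position of $B_n$ in the infinite path iff $\chi^\Gamma$ holds there in the finite path $B_n$.

Let $\Delta$ consist of all $\chi^\Gamma$ and $\Diamond\chi^\Gamma$. Call a sequence $\Gamma_0,\Gamma_1,\ldots$ consistent if for all $n$:
\begin{enumerate}
\item[(i)] $\Gamma_n=\{\chi\in\MI{cl}\mid B_n\models\chi^{\Gamma_{n+1}}\}$;
\item[(ii)] if $\chi_1\U\chi_2\in\Gamma_n$, then $B_k\models\Diamond\chi_2^{\Gamma_{k+1}}$ for some $k\ge n$.
\end{enumerate}
The sequence of sets of true formulas is consistent. We show that every consistent sequence is correct on each $\chi$, by induction on $\chi$, taking an untimed until before its timed versions. If $\chi$ is not an untimed until, then $\chi^\Gamma$ depends only on the membership of earlier formulas in $\Gamma$, and (i) suffices. For $\chi=\chi_1\U\chi_2$, condition (i) says that $\chi\in\Gamma_n$ iff $\chi$ has a witness within $B_n$, or $\chi_1$ holds throughout $B_n$ and $\chi\in\Gamma_{n+1}$. A solution can differ from the truth only by claiming $\chi$ while $\chi_1\land\neg\chi_2$ holds forever. This is excluded by (ii).

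Consistency is an $\omega$-regular condition on the sequences $(\Gamma_n)$ and $(\tp(B_n))$. A B\"uchi automaton can thus guess a consistent sequence with $\psi\in\Gamma_0$, and we determinize it~\cite{McN66}.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sat}}
\begin{proof}
Scale the end points to integers. For an MTL formula without singular intervals one can construct a timed automaton that accepts exactly its finite models in the pointwise semantics; see~\cite{HKMMP}, which builds on~\cite{AFH96}. Its guards are conjunctions of inequalities between a clock and an integer.

The first position is read at time $0$, so we evaluate the guards of that step directly. In all later steps we make every inequality strict. At a position $j>0$ each clock equals $\tau_j-\tau_i$ for some $i<j$, so no generic path is lost. Conversely, the vectors of sojourn times accepted along a fixed sequence of edges now form an open set, which contains a generic path if it is non-empty. It remains to test emptiness of a timed automaton, which is decidable~\cite{AD94}.\qed
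\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{proof}
Measure time so that $h$ ends at $0$. A continuation $f$ consists of transitions $\alpha_0=\alpha,\alpha_1,\ldots,\alpha_m$, states $r_1,\ldots,r_{m+1}$, and times $0=\tau_0<\tau_1<\cdots<\tau_m$ with gaps at most $K$. The sojourn that starts at $\tau_m$ is the pause. Under a scheduler $\pi$, the density of $f$ with respect to $d\tau_1\cdots d\tau_m$ is
\begin{equation}\label{eq:density}
\pi(f)\cdot e^{-\lambda_{\alpha_m}K}\prod_{i\le m}\mu_{\alpha_i}(r_{i+1})\prod_{i<m}\lambda_{\alpha_i}e^{-\lambda_{\alpha_i}(\tau_{i+1}-\tau_i)},
\end{equation}
where $\pi(f)$ is the product of the probabilities with which $\pi$ makes the choices in $f$.

\smallskip\noindent\emph{Step 1: Patterns.}
Fix integers $M,N\ge2$. The \emph{cell} of $\tau_i$ is $c_i=\lfloor N\tau_i\rfloor$. Call $f$ \emph{separated} if $m\le M$ and $c_0,\ldots,c_m$ are pairwise different modulo $N$. Within an interval of length $K$, the cells of one residue have total length $K/N$. So under any scheduler $f$ fails to be separated with probability at most
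\[
\eps_1=(1-p_0)^M+M^2K\Lambda/N .
\]
The \emph{pattern} of a separated continuation is obtained by replacing each $\tau_i$ with $c_i$. It satisfies $0<c_{i+1}-c_i<KN$. There are finitely many patterns, and every choice of $\tau_1,\ldots,\tau_m$ in the cells of a pattern gives a separated continuation. For a pattern $d$ put
\[
\MI{wt}(d)=e^{-\lambda_{\alpha_m}K}\prod_{i\le m}\mu_{\alpha_i}(r_{i+1})\prod_{i<m}\frac{\lambda_{\alpha_i}}{N}e^{-\lambda_{\alpha_i}(c_{i+1}-c_i)/N}.
\]
On continuations with pattern $d$, the density~\eqref{eq:density} is within a factor $\kappa=e^{M\Lambda/N}$ of $N^m\MI{wt}(d)\pi(f)$.

\smallskip\noindent\emph{Step 2: Profiles.}
Choose independent uniform points $\xi_j\in(\frac jN,\frac{j+1}N)$ for $0<j<N$. Let $d_\xi$ be the continuation with pattern $d$ and times $\tau_i=\lfloor c_i/N\rfloor+\xi_{c_i\bmod N}$ for $i\ge1$. The residues in $d$ are distinct, so these times are uniform on the product of their cells.

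The \emph{profile} $p_{h,\xi}$ maps each pattern $d$ to $\tp(hd_\xi)$. For any map $p$ from patterns to types let $\MI{pay}(p,d)=g(r_{m+1},\delta(q,p(d)))$. By Step~1, the contribution of the separated continuations to the expectation in $W_g$ is within a factor $\kappa$ of
\begin{equation}\label{eq:average}
\mathbb E_\xi\sum_d\MI{wt}(d)\,\pi(d_\xi)\,\MI{pay}(p_{h,\xi},d).
\end{equation}

A \emph{cell strategy} $\sigma$ is a scheduler that starts with $\alpha$ and sees cells instead of times. Put
\[
J(p)=\max_\sigma\sum_d\MI{wt}(d)\,\sigma(d)\,\MI{pay}(p,d).
\]
The sum involves finitely many decisions and is affine in each. So the maximum is attained by one of finitely many deterministic strategies, and $J(p)$ can be computed to any precision. Let $\xi^*$ be the vector of midpoints of the cells, and define
\[
\MI{Prof}=\{p_{h,\xi^*}\mid h\in H\},\qquad J^*=\max_{p\in\MI{Prof}}J(p).
\]

\smallskip\noindent\emph{Step 3: Deforming time.}
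We claim that
\begin{equation}\label{eq:sandwich}
J^*/\kappa\ \le\ \sup_{h\in H}W_g(q,h,\alpha)\ \le\ \kappa J^*+\eps_1 .
\end{equation}
A \emph{warp} is an increasing bijection $\theta$ of $\mathbb R$ that fixes all multiples of $1/N$ and satisfies $\theta(t+1)=\theta(t)+1$. It preserves all comparisons of time differences with integers. Applying it to the times of $h$ and to $\xi$ therefore gives a pause-free path $\theta h$ with $p_{\theta h,\theta\xi}=p_{h,\xi}$.

For the upper bound fix $h\in H$ and $\pi$. For almost all $\xi$, no time of $h$ equals any $\xi_j$ modulo $1$. Then no two positions of any $hd_\xi$ are at integer distance. Take a warp with $\theta\xi=\xi^*$. A small perturbation of $\theta h$, with its end kept at $0$, is generic and has the same profile at $\xi^*$. It has the states of $h$, so it lies in $H$. Hence $p_{h,\xi}\in\MI{Prof}$. Moreover, for fixed $\xi$ the cells seen so far determine the times seen so far, so $d\mapsto\pi(d_\xi)$ comes from a cell strategy. Thus~\eqref{eq:average} is at most $J^*$. Continuations that are not separated add at most $\eps_1$.

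For the lower bound let $p=p_{h,\xi^*}$ and $\sigma$ attain $J^*$, and let $\eta>0$. The times of $h$ are $0$ or irrational. So each $\xi_j^*$ is the centre of a closed interval $U_j$ of positive length, inside its open cell, that contains no time of $h$ modulo $1$. Then $p_{h,\xi}=p$ for all $\xi\in\prod_jU_j$. Take a warp that stretches each $U_j$ to a fraction at least $1-\eta/N$ of its cell. Perturb $\theta h$ to some $h'\in H$, so little that no time difference crosses an integer and no time enters a set $\theta U_j$ modulo $1$. Then $p_{h',\xi}=p$ for all $\xi\in\prod_j\theta U_j$, an event of probability at least $1-\eta$. For $h'$ and the scheduler $\sigma$, expression~\eqref{eq:average} is therefore at least $(1-\eta)J^*$. Letting $\eta\to0$ proves~\eqref{eq:sandwich}.

The lower bound implies $J^*\le\kappa$, so the two bounds differ by at most $\kappa^2-1+\eps_1$. This becomes as small as we wish by choosing first $M$ and then $N$.

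\smallskip\noindent\emph{Step 4: Computing $\MI{Prof}$.}
Fix a pattern $d$. The times $\tau_1,\ldots,\tau_m$ of $d_{\xi^*}$ are rational and not integers. The truth of a formula at the positions $1,\ldots,m$ of $d_{\xi^*}$ does not depend on $h$ and can be evaluated directly. We define $\chi^d$ so that it holds at a position of $h$ iff $\chi$ holds at that position of $hd_{\xi^*}$. The translation fixes atoms and commutes with Boolean operators, and
\begin{align*}
(\X^I\chi)^d&=\X^I\chi^d\lor\END,\\
(\chi_1\U^I\chi_2)^d&=(\chi_1^d\U^I\chi_2^d)\lor\bigvee_i(\Box\chi_1^d\land\Diamond^{I_i}\END),
\qquad I_i=(I-\tau_i)\cap[0,\infty).
\end{align*}
In the first line, $\END$ is present only if $m\ge1$, $\tau_1\in I$, and $\chi$ holds at position $1$ of $d_{\xi^*}$. In the second, $i$ ranges over those of $1,\ldots,m$ for which $I_i\ne\emptyset$, $\chi_2$ holds at $i$, and $\chi_1$ holds at $1,\ldots,i-1$. Correctness follows by induction, according to whether the witness lies in $h$ or after it. For $\chi\in\Delta$ no $I_i$ is singular, because $\tau_i$ is not an integer.

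Now $p\in\MI{Prof}$ iff some generic finite path satisfies all of the following: the given untimed formula; $\Diamond(r\land\END)$; $\Box(\END\lor\X^{[0,K]}\top)$; and, for each pattern $d$, the formulas $\chi^d$ with $\chi\in p(d)$ and $\neg\chi^d$ with $\chi\in\Delta\setminus p(d)$. This is decidable by Lemma~\ref{lem:sat}. There are finitely many maps $p$, so $J^*$ can be computed to any precision.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:force}}
\begin{proof}
1. Let the path have states $s_0,\ldots,s_n$, and shrink $O$ to a product of open intervals $I_0,\ldots,I_{n-1}$. As there is no switch, every inner transition of $s_i$ moves to $s_{i+1}$ after a sojourn in $I_i$ with positive probability. Let $\gamma_0$ be the least of these probabilities. By induction on $n$ we can take $\gamma_O=\gamma_0^n$.

2. Let $B$ witness the edge, and extend it to the state of $z'$ by a sojourn of length $K+1$. Take a neighbourhood in which this sojourn is the only pause and the type of the block is constant. Apply Clause~1, and take the minimum over all edges.

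3. Inner transitions keep $\out$ constant. So by~\eqref{eq:out}, $\out(s_i)$ plus the number of outer transitions chosen before position $i$ is a non-negative supermartingale. Hence almost surely only finitely many outer transitions are chosen. From some point on $(Z_n)$ then follows edges of $G$, so the vertices visited infinitely often lie over a MEC and form a strongly connected set. By Clause~2 and (BC), applied at the starts of blocks, this set is closed under the edges of $G$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fix}}
\begin{proof}
\emph{$V$ is a fixed point.} Outside the bottom components this is $V=\MC{B}V$. Let $z$ be in a bottom component $D$, and consider any scheduler from $z$. Almost surely $(Z_n)$ stays in $D$ as long as no outer transition is chosen. On the event that none is ever chosen, acceptance is almost surely given by $\MI{acc}(D)$, by Lemma~\ref{lem:force}(3). Otherwise the first outer transition $\alpha$ is chosen in a block that began in some $(s,q)\in D$, after a part $h$ that is almost surely generic and inner. Given the history, the probability of acceptance is then at most $W_V(q,h,\alpha)$. So $V(z)\le(\MC{T}V)(z)$.

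Using only inner transitions gives $V(z)\ge\MI{acc}(D)$. Now take $(s,q)$, $h$ and $\alpha$ as in the definition of $\MC{E}_D$, and let $\eps>0$. Choose a scheduler $\pi$ for the continuation whose expectation exceeds $W_V(q,h,\alpha)-\eps$. For almost every continuation $f$ the path $hf$ is generic, so $\tp(h'f)=\tp(hf)$ for all $h'$ close enough to $h$. By dominated convergence, $h$ has a pause-free neighbourhood $O$ such that the same $\pi$ achieves more than $W_V(q,h,\alpha)-\eps$ after every $h'\in O$.

From $z$, use inner transitions until some block starts in $(s,q)$ and begins with an element of $O$. This happens almost surely, by Lemma~\ref{lem:force}(1), (3) and (BC). Then follow $\pi$ up to the next pause, and an $\eps$-optimal scheduler afterwards. This gives $V(z)\ge W_V(q,h,\alpha)-2\eps$. Hence $V(z)\ge(\MC{T}V)(z)$.

\smallskip\noindent\emph{Uniqueness.} As $\MC{T}$ is monotone, it has a least fixed point $g^-$ and a greatest fixed point $g^+$. Suppose $c=\max(g^+-g^-)>0$, and let $Y$ be the set where this maximum is attained. Choose $z=(s,q)\in Y$ with least $\out(s)$. Subject to this, let its distance in $G$ to a bottom component be least, where $\infty$ is allowed.

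If $z$ is in a bottom component $D$, then $g^+(z)>g^-(z)\ge\MI{acc}(D)$, so $g^+(z)=\MC{E}_Dg^+>0$. Otherwise $g^+(z)=(\MC{B}g^+)(z)$. In both cases take a sequence of choices approaching the supremum. Each gives a distribution of the next vertex and a probability that the block uses an outer transition. Along a subsequence these converge to some $\nu$ and $o$.

We have $\mathbb E_\nu g^+=g^+(z)$ and $\mathbb E_\nu g^-\le g^-(z)$. So $\mathbb E_\nu(g^+-g^-)\ge c$, which forces $\nu(Y)=1$. By the choice of $z$, $\mathbb E_\nu\out\ge\out(s)$. On the other hand, stopping the supermartingale from the proof of Lemma~\ref{lem:force}(3) after the first pause gives $\mathbb E_\nu\out\le\out(s)-o$. In the case of $\MC{E}_D$ we use here that $h$ ends in the MEC of $s$. Hence $o=0$.

If $z$ were in a bottom component, or $s$ in no MEC, we would have $o=1$. So $z$ has an edge to a vertex $z'$ over the same MEC that is closer to a bottom component. Lemma~\ref{lem:force}(2) gives $\nu(z')\ge\gamma-o>0$. Thus $z'\in Y$, contrary to the choice of $z$.\qed
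\end{proof}

\subsection{Proof of Theorem~\ref{thm:tame}}
\begin{proof}
The operator $\MC{T}$ is monotone and non-expansive. So $\MC{T}^n0$ increases and $\MC{T}^n1$ decreases to fixed points, and by Lemma~\ref{lem:fix} both limits are $V$.

Being an inner path from $s$ is expressed by an untimed formula. Hence $\MC{E}_Dg$ is a maximum of finitely many suprema of the form in Lemma~\ref{lem:key}, and the empty ones are recognized by Lemma~\ref{lem:sat}. Therefore $\MC{T}^n0$ and $\MC{T}^n1$ can be computed to any precision. We increase $n$ and the precision until the resulting lower and upper bounds at $(s,q_0)$ are close enough. Infima follow from $\inf_\pi\PM_{\pi,s}(\psi)=1-\sup_\pi\PM_{\pi,s}(\neg\psi)$.

Finally, $V(s,q_0)>0$ iff an accepting bottom component is reachable from $(s,q_0)$ in $G^+$. This is necessary by Lemma~\ref{lem:force}(3). It is sufficient because the uniformly random scheduler follows each edge of $G^+$ with positive probability, and inner transitions can be used once the component is reached. Applying this test to $\neg\psi$ decides $\MC{P}_{\ge1}(\psi)$.\qed
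\end{proof}

\section{Proofs of Section~\ref{sec:wild}}
\subsection{Proof of Lemma~\ref{lem:rule}}
\begin{proof}
It is $\Pi^0_2$-complete whether a recursively enumerable set $A$, given by an index, is infinite, and undecidable whether it is empty~\cite{Soa87}. Build a deterministic Turing machine with a one-way infinite, initially blank tape that enumerates $A$ without repetition. After each new element it walks to the first cell it has never visited and enters a special state there. It enters that state at no other time.

Let $\Sigma$ consist of $\#$, the tape symbols, the pairs of a state and a tape symbol, and one final letter. Let $b$ be the blank and $\iota$ the initial state on a blank. Let $F$ compute the next content of a cell from the cell and its two neighbours, with these conventions: $\#$ never changes, a head that moves onto $\#$ disappears, and a head in the special state with $\#$ on its right becomes the final letter.

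Then $x^w$ lists the successive configurations on $w-1$ cells, separated by $\#$, until the head leaves them or a final letter appears. So $w$ is good iff the machine enters the special state in cell $w-1$. Hence there are as many good widths as elements of $A$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:record}}
\begin{proof}
1. A prefix ending in a final letter can only pass by (P2), so $\#$ occurs at least twice. Let the second occurrence be $a_{w+1}$. The prefix of length $w+1$ can only pass by (P1). So $w\ge3$, and this prefix agrees with $x^w$.

We show for $k=w+1,\ldots,n$ that the first $k$ letters agree with $x^w$, and that the indices $j\le k$ with $T_k-T_j\le1$ are $k-w,\ldots,k$. For $k=w+1$ this is (P1). For larger $k$ the prefix passes by (P2). By induction, the indices $j<k$ with $T_{k-1}-T_j\le1<T_k-T_j$ form an initial segment of $k-w-1,\ldots,k-1$. There is exactly one, so it is $k-w-1$. Both claims follow for $k$. As the record contains a final letter, $w$ is good.

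2. The assumption gives $T_{k+w}-T_k<(w+\frac12)\rho=1$ and $T_{k+w+1}-T_k>(w+\frac12)\rho=1$ whenever these stamps exist. Prefixes of length at most $w+1$ span less than $(w+\frac14)\rho$ and pass by (P1). A prefix of length $k>w+1$ passes by (P2) with $j=k-w-1$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:formula}}
\begin{proof}
Every first-order sentence over $(\mathbb N,<)$ with unary predicates can be effectively translated into an untimed formula in $\X$ and $\U$ over these predicates~\cite{GPSS80}. We may substitute path formulas for the predicates, and evaluate the result at any position to describe the suffix that starts there.

The formula $\neg\X^{[0,1]}\top$ identifies the last positions of blocks, and $u\land\X^{[0,1]}y$ identifies marks. So there are formulas $\chi_1,\ldots,\chi_4$ for the second last mark, the third last mark, the last position and the second last position of a block. In a record of length $n$, the first two carry the stamps $T_n$ and $T_{n-1}$.

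Each $\chi_l$ holds at most once in a block, and later blocks are more than one time unit away. Hence $\Diamond^{[0,1]}\chi_l$ holds at $i$ iff the $\chi_l$-position of the same block exists, is not before $i$, and is at most one time unit after $i$. All time comparisons in (P1), (P2) and the definition of unlucky blocks have this form or are negations of it. In particular, \eqref{eq:unlucky} is the negation of $\tau_{m+1}-\tau_{m_j}\le1<\tau_{m+2}-\tau_{m_j}$.

With the four formulas $\Diamond^{[0,1]}\chi_l$ as further predicates, the required property is first-order. Note that letters are read by counting only up to $|\Sigma|$. A second application of the translation yields $\Psi$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wild}}
\begin{proof}
\emph{Infinitely many good widths.} Choose good widths $w_l\ge2^l$ for $l=1,2,\ldots$. In each state other than $u$ of the MEC of $u$, the scheduler uses a fixed inner transition that has a successor closer to $u$. It works in stages. In stage $l$ let $w=w_l$ and $\rho=1/(w+\frac12)$, and let $x^w_n$ be the first final letter of $x^w$, so $n\ge w+2$. In $u$ the scheduler chooses $\alpha$ in two cases:
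\begin{itemize}
\item the current block has no mark yet;
\item it has $k$ marks, where $1\le k\le n$, the count of visits to $u$ strictly between $m_k$ and the current position is the number of the letter $x^w_k$, and the current time differs from $\tau_{m_1}+k\rho$ by less than $\rho/4$.
\end{itemize}
Otherwise it chooses $\beta$. The stage ends with the first block that has $n+1$ marks.

Since $\beta$ never produces a mark, every record satisfies Lemma~\ref{lem:record}(2) and passes. From every state of the MEC, some finite sequence of states and some non-empty open set of sojourn times produce $n+1$ marks before the next pause. So each block ends the stage with a probability bounded away from $0$. Almost surely every stage ends, and it contains exactly one successful block.

In that block let $m=m_{n+1}$. The points $\tau_{m_j}+1$, for $j\le n+1$, start before $\tau_m$, end at $\tau_m+1$, and have gaps less than $2\rho$. So the block can be unlucky only if $t_{m+1}<2\rho$. Position $m+1$ is a stopping time, so this has probability at most $2\Lambda\rho\le2\Lambda\,2^{-l}$. By the Borel--Cantelli lemma, almost surely only finitely many blocks are unlucky. Thus $\Psi$ holds almost surely.

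\smallskip\noindent\emph{Finitely many good widths.} Let $w_0\ge3$ bound the good widths, and fix any scheduler. Let $\mathfrak F_i$ be generated by the history up to the entry into $s_i$. A path satisfying $\Psi$ has infinitely many blocks with an invalid record, or infinitely many successful blocks with a valid record. We show that in either case $\Psi$ almost surely fails.

A block with an invalid record has a position at which the current record fails. At any such position, the sojourn is a pause with conditional probability at least $e^{-\Lambda}$. The block then ends with a failing record. By (BC), infinitely many invalid records almost surely entail infinitely many failing ones.

Call a position $i$ \emph{critical} if $s_i=u$ and a mark at $i$ would extend the current record to a valid record that ends in its first final letter. This is determined by $\mathfrak F_i$. Every successful block with a valid record has a critical mark. Let $p_i=\PM(s_{i+1}=y\mid\mathfrak F_i)$ if $i$ is critical, and $p_i=0$ otherwise. The conditional probability that $i$ is a critical mark is at most $p_i$. By (BC), infinitely many critical marks almost surely entail $\sum_ip_i=\infty$.

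Let $i$ be critical. By Lemma~\ref{lem:record}(1), applied to the extended record, at most $w_0+1$ earlier marks $j$ of the block have $\tau_j+1>\tau_i$. So $(\tau_i,\tau_i+1)$ contains an open interval of length at least $1/(w_0+2)$ that is free of the points $\tau_j+1$. Choose the leftmost longest one. Let $E_i\in\mathfrak F_{i+3}$ be the event that $i$ is critical, $s_{i+1}=y$, $\tau_{i+1}$ is in the first half of this interval, $\tau_{i+2}$ is in its second half, and $t_{i+2}>1$. On $E_i$ the block is unlucky and ends at $i+2$.

Under each transition the sojourn time is independent of the next state, and its density on $[0,1]$ is at least $\lambda_{\min}e^{-\Lambda}$. Hence
\[
\PM(E_i\mid\mathfrak F_i)\ \ge\ p_i\Big(\frac{\lambda_{\min}e^{-\Lambda}}{2w_0+4}\Big)^2e^{-\Lambda}.
\]
By (BC), $\sum_ip_i=\infty$ almost surely entails infinitely many unlucky blocks. So $\Psi$ has probability $0$.\qed
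\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We use the notation of Section~\ref{sec:blocks}, with $z_0=(s,q_0)$. For $Y\subseteq Z$ and $z,z'\in Y$, let $v_n(Y,z,z')$ be the supremum over all schedulers from $z$ of the probability that $Z_k=z'$ and $Z_1,\ldots,Z_k\in Y$ for some $1\le k\le n$. It is obtained from $0$ by $n$ applications of $\MC{B}$, where before each application we set the value at $z'$ to $1$ and the values outside $Y$ to $0$. So it can be computed to any precision by Lemma~\ref{lem:key}. Let $v=\sup_nv_n$.

We claim that $V(z_0)>0$ iff there is an accepting set $Y$ such that
\begin{enumerate}
\item[(i)] $v(Z,z_0,z)>0$ for some $z\in Y$, and
\item[(ii)] $v(Y,z,z')=1$ for all $z,z'\in Y$.
\end{enumerate}
Condition (i) is $\Sigma^0_1$, condition (ii) is $\Pi^0_2$, and there are finitely many sets $Y$. So the claim proves the theorem.

Given such a $Y$, a scheduler first reaches it with positive probability. It then visits the elements of $Y$ cyclically without leaving $Y$, allowing the $k$-th visit to fail with probability at most $2^{-k-1}$. With positive probability no visit fails, and the path is accepted.

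Conversely, suppose some scheduler achieves acceptance with positive probability. Then for some accepting $Y$ and some $k$ the following event $E$ has positive probability: $Z_n\in Y$ for all $n\ge k$, and every element of $Y$ is visited infinitely often. This gives (i). By L\'evy's zero--one law~\cite{Wil91}, the probability of $E$ given the history up to the start of $B_n$ tends to $1$ almost surely on $E$. So for each $z\in Y$ and $\eps>0$ there is such a history with $n\ge k$ and $Z_n=z$, after which $E$ has probability above $1-\eps$. The behaviour of the scheduler after this history shows $v(Y,z,z')\ge1-\eps$ for all $z'\in Y$. This gives (ii).\qed
\end{proof}

\section{Proofs of Section~\ref{sec:rel}}
\subsection{Proof of Theorem~\ref{thm:stop}}
\begin{proof}
Take states $u$, $y$ and $\MI{stop}$, and let all rates be $1$. Each of $u$ and $y$ has one transition to the uniform distribution on $\{u,y\}$ and one transition to $\MI{stop}$. The state $\MI{stop}$ has only a self loop. The transitions from $u$ and $y$ to $\MI{stop}$ are outer, so the model is tame.

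Given a rule, define records as in Section~\ref{sec:gap}. As in Lemma~\ref{lem:formula}, construct a formula $\psi$ which says: the record of $B_0$ fails, or $B_0$ is not successful and does not contain $\MI{stop}$.

Suppose there is no good width. Let the scheduler move to $\MI{stop}$ as soon as the current record fails, and not otherwise. If it makes this choice in $B_0$, no further mark occurs, and the record of $B_0$ fails. If not, $B_0$ avoids $\MI{stop}$ and has a valid record, which by Lemma~\ref{lem:record}(1) has no final letter. So $\psi$ has probability $1$.

Suppose there is a good width. By Lemma~\ref{lem:record}(2), some inner path from $u$ has a pause-free neighbourhood $O$ in which all records are valid and contain a final letter. Fix any scheduler. By Lemma~\ref{lem:force}(1), with positive probability the path begins with an element of $O$, or the transition to $\MI{stop}$ is chosen after a proper prefix of one. In the first case a pause follows with probability $e^{-1}$, and $B_0$ is successful with a valid record. In the second case $\MI{stop}$ is entered within $B_0$ with probability $1-e^{-1}$, and the record stays valid. In both cases $\psi$ is violated.

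Thus $u\models\MC{P}_{<1}(\psi)$ iff the rule has a good width, which is undecidable by Lemma~\ref{lem:rule}.\qed
\end{proof}

\end{document}
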